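\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\obj}{\texttt{obj}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\Fbar}{\overline{F}}

\begin{document}
\title{A Short Proof of the Lower Bound for Statistically Robust
Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-budget bandit algorithms can achieve an exponentially small
probability of error on heavy-tailed arms, provided that they are given
valid moment bounds. Kagrecha, Nair and Jagannathan showed that an
algorithm which is consistent without such bounds cannot do so: its
error exponent is zero on every two-armed instance whose optimal arm has
a regularly varying loss. Their objective is a linear combination of the
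mean and the conditional value at risk (CVaR), and their proof rests on
an information theoretic lower bound for bandits. We give a short,
self-contained proof whose only tools are the inequality
$\pbb(E\mid B)\le\pbb(E)/\pbb(B)$ and Markov's inequality. It applies
without change to any number of arms and to any heavy-tailed optimal arm.
\end{abstract}

\begin{IEEEkeywords}
Best arm identification, fixed budget, heavy tails, lower bounds,
conditional value-at-risk
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{I}{n} the fixed-budget multi-armed bandit (MAB) problem, a
learner draws a total of $T$ samples from $K$ unknown loss distributions,
called arms, and must then name the best one. If a bound on a moment of
order greater than one is known, the probability of error can be made
exponentially small in $T$, even for heavy-tailed arms \cite{yu2018}.
Since such a bound may be unavailable or wrong, it is natural to ask what
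can be achieved without it.

Kagrecha, Nair and Jagannathan \cite{knj} call an algorithm
\emph{statistically robust} if its probability of error tends to zero
whenever each arm has some finite moment of order greater than one. Their
main result \cite[Theorem~2]{knj} is that robustness rules out
exponential decay on every two-armed instance whose optimal arm is
regularly varying.

Their proof has two parts. The first is a lower bound quoted from
Kaufmann, Capp\'e and Garivier \cite[Theorem~12]{kcg}. That bound is
obtained by decomposing the Kullback--Leibler (KL) divergence of an
adaptively sampled history over the arms, and comparing it with a binary
relative entropy. The second part perturbs the optimal arm and estimates
the KL divergence, mean, value at risk and CVaR of the perturbation, using
power bounds for slowly varying functions.

This paper proves the theorem directly. If a fraction $\varepsilon$ of the
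losses of the optimal arm is forced to exceed a level $b$, its mean rises
by at least about $\varepsilon b$. A fraction of order $1/b$ therefore
makes a robust algorithm reject the arm. But each of these large losses
also occurs unforced, with a probability $q$ that is only polynomially
small in $b$. So the algorithm errs on the original instance with
probability at least $q^{O(T/b)}=e^{-O(T\log(b)/b)}$, and $b$ can be as
large as we like. Making this precise yields two contributions.
\begin{enumerate}
\item We prove \cite[Theorem~2]{knj} in full, with no appeal to a bandit
lower bound or to the theory of regular variation. No divergence appears.
The transfer between instances is a single conditioning step, and the CVaR
enters only through the fact that it is at least the mean.
\item The same proof covers every $K\ge2$, and every optimal arm whose
right tail admits no exponential bound. This adds, for example, lognormal
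losses and Weibull losses with shape parameter below one.
\end{enumerate}

After a discussion of earlier work, Section~\ref{sec:prelims} sets up the
model. Section~\ref{sec:lower} states and proves the theorem, and
Section~\ref{sec:conclusion} comments on its hypotheses.

\subsection*{Related Literature}

Bounding an error exponent by invoking consistency at an alternative
distribution is a classical method; see Bahadur \cite{bahadur1960}. Its
fixed-budget bandit form is given in \cite{kcg} for two arms. Barrier,
Garivier and Stoltz \cite{barrier} develop it for non-parametric models
with $K$ arms and the mean objective. These bounds are infima of KL
divergences, so a proof based on them must establish the bound and then
show that the infimum is zero. We know of no earlier proof of the theorem
that avoids these two steps.

The ingredients we use have precedents. Moving the mean with a small,
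distant mass goes back to Bahadur and Savage \cite{bs1956}. Glynn and
Juneja \cite{glynn} obtain this mass by inflating the distribution's own
tail in the fixed-confidence setting, and \cite{knj} adapts their
construction to a fixed budget. Our alternative instance is of the same
kind, with a different weight on the tail. Discarding an event outside
which two measures are comparable is the device of Lai and Robbins
\cite{lai1985}; see also \cite{carpentier} for the fixed-budget setting.
A direct probabilistic lower bound for heavy-tailed mean estimation is
given by Devroye, Lerasle, Lugosi and Oliveira
\cite[Theorem~3.1]{devroye}. That bound is minimax, with a hard
distribution that depends on the sample size, whereas here the instance is
fixed. What we add is the observation that, once the tail inflation is
written as a mixture and its coin tosses are revealed, the alternative
experiment is just the original one conditioned on an event of known
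probability.

\section{Problem Formulation and Preliminaries}
\label{sec:prelims}
We use the model and notation of \cite{knj}.

\subsection{Preliminaries}

Fix $\alpha\in(0,1)$. An integrable loss $X$ has value at risk
$v=\inf\{x:\pbb(X\le x)\ge\alpha\}$ and CVaR
\[
c_\alpha(X)=v+\frac{1}{1-\alpha}\,\ebb[(X-v)^+].
\]
Since $z^+/(1-\alpha)\ge z$ for every real $z$, we have
\begin{equation}
\label{eq:cvar}
c_\alpha(X)\ge\ebb[X].
\end{equation}

\begin{definition}
A distribution with tail $\Fbar(x)=\pbb(X>x)$ is \emph{heavy-tailed} if
$\Fbar(x)>0$ for all $x$ and
\begin{equation}
\label{eq:heavy}
\liminf_{b\to\infty}\frac1b\log\frac{1}{\Fbar(b)}=0.
\end{equation}
\end{definition}

A distribution is \emph{regularly varying} with index $a$ if
$\Fbar(x)=x^{-a}L(x)$ for $x>0$, where $L$ is positive and
$L(xy)/L(x)\to1$ as $x\to\infty$ for each $y>0$. Every such distribution
is heavy-tailed. Indeed, $\Fbar(2x)/\Fbar(x)\to2^{-a}$, so the sequence
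$\log(1/\Fbar(2^k))$ has bounded increments and is $O(k)$. This gives
\eqref{eq:heavy} along $b=2^k$.

\subsection{Problem Formulation}

An instance is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of distributions on
$\mathbb{R}$. The class $\M$ consists of the instances in which each arm
has a finite absolute moment of some order $p>1$. For given weights
$\xi_1,\xi_2\ge0$, an arm is optimal if it minimizes
\[
\obj(i)=\xi_1\ebb[X(i)]+\xi_2c_\alpha(X(i)),\qquad X(i)\sim\nu_i.
\]
An algorithm $\pi$ with budget $T$ makes $T$ pulls, each returning an
independent sample from the chosen arm, and then outputs an arm $J_T$. It
may be adaptive and randomized, and it may depend on $T$. We write
$p_e(\nu,\pi,T)$ for the probability that $J_T$ is not optimal. The
algorithm is \emph{consistent over $\M$}, or statistically robust, if
$p_e(\nu,\pi,T)\to0$ as $T\to\infty$ for every $\nu\in\M$.

As usual, we may draw all the randomness in advance. Let $X_t$ be the loss
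that arm~1 returns if it is pulled for a $t$th time. Let $W$ collect $T$
samples of each other arm, together with the algorithm's random seed. Then
$J_T$ is a function of $(X_1,\dots,X_T,W)$, and this function does not
depend on the instance. We write $\pbb_\nu$ for the law of
$(X_1,\dots,X_T,W)$ on the instance $\nu$. Under it, the $X_t$ are IID
with law $\nu_1$ and are independent of $W$.

\section{The performance limit for robust algorithms}
\label{sec:lower}

In this section we prove the following result. The case where $K=2$ and
$\nu_1$ is regularly varying with index $a>1$ is \cite[Theorem~2]{knj}.

\begin{theorem}
\label{thm:main}
Let $K\ge2$ and let $\pi$ be consistent over $\M$. Suppose that arm~1 is
the unique optimal arm of $\nu\in\M$ and that $\nu_1$ is heavy-tailed.
Then
\[
\lim_{T\to\infty}-\frac1T\log p_e(\nu,\pi,T)=0.
\]
\end{theorem}

We first bound the effect of planting a few large losses among the samples
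of arm~1. From now on, $\Fbar$ denotes the tail of $\nu_1$.

\begin{lemma}
\label{lem:plant}
Let $\varepsilon\in(0,1)$, and let $b$ satisfy $q:=\Fbar(b)>0$. Let $\nu'$
be the instance obtained from $\nu$ by replacing $\nu_1$ with
\[
\nu_1'=(1-\varepsilon)\,\nu_1
+\varepsilon\,\nu_1\bigl(\,\cdot\mid(b,\infty)\bigr).
\]
Then every event $E$ determined by $(X_1,\dots,X_T,W)$ satisfies
\[
\pbb_{\nu'}(E)\le q^{-2\varepsilon T}\,\pbb_\nu(E)+\tfrac12.
\]
\end{lemma}

\begin{IEEEproof}
We generate $\pbb_{\nu'}$ as follows. Put each $t\in\{1,\dots,T\}$ into a
set $S$ independently with probability $\varepsilon$. Then draw $W$ and
the $X_t$ independently, taking $X_t$ from
$\nu_1(\,\cdot\mid(b,\infty))$ if $t\in S$ and from $\nu_1$ otherwise.

Given $S=s$, the result has law $\pbb_\nu(\,\cdot\mid B_s)$, where
$B_s=\{X_t>b\text{ for all }t\in s\}$. As $\pbb_\nu(B_s)=q^{|s|}$,
\[
\pbb_{\nu'}(E\mid S=s)=\pbb_\nu(E\mid B_s)\le q^{-|s|}\,\pbb_\nu(E).
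\]
Hence the sets with $|s|\le2\varepsilon T$ contribute at most
$q^{-2\varepsilon T}\pbb_\nu(E)$ to $\pbb_{\nu'}(E)$. The other sets have
total probability at most $1/2$ by Markov's inequality, since
$\ebb|S|=\varepsilon T$.
\end{IEEEproof}

It remains to choose $\varepsilon$ so that arm~1 is no longer optimal.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\mu$ be the mean of $\nu_1$. Since $\obj(1)<\obj(2)$, the weights are
not both zero, so we can fix $m>0$ with $(\xi_1+\xi_2)(\mu+m)>\obj(2)$.
Take any $b>\mu+m$, and form the instance $\nu'$ of Lemma~\ref{lem:plant}
with $\varepsilon=m/(b-\mu)$. Note that $\nu'$ does not depend on $T$.

We have $\nu'\in\M$, because $\nu_1'\le\nu_1/q$ as measures. The mean of
$\nu_1'$ is at least $(1-\varepsilon)\mu+\varepsilon b=\mu+m$, so by
\eqref{eq:cvar} arm~1 is strictly worse than arm~2 in $\nu'$. Consistency
therefore gives $\pbb_{\nu'}(J_T\ne1)\ge3/4$ for all large $T$. For these
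$T$, Lemma~\ref{lem:plant} yields
\[
p_e(\nu,\pi,T)=\pbb_\nu(J_T\ne1)\ge\tfrac14\,q^{2\varepsilon T}.
\]
It follows that
\[
\limsup_{T\to\infty}-\frac1T\log p_e(\nu,\pi,T)
\le\frac{2m}{b-\mu}\log\frac{1}{\Fbar(b)}.
\]
The left side does not depend on $b$, and by \eqref{eq:heavy} the right
side tends to zero along a sequence $b\to\infty$. Since $-\log p_e\ge0$,
the limit exists and equals zero.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:conclusion}

We have derived the impossibility theorem of \cite{knj} by conditioning on
a small fraction of large losses. We close with two comments on the
hypotheses, neither of which is needed for the proof.

First, consistency was used only on the instances $\nu'$. Beyond $b$, the
tail of $\nu_1'$ is a constant multiple of $\Fbar$. So if $\nu_1$ is
regularly varying, it suffices that $\pi$ be consistent on the instances
in $\M$ whose first arm is regularly varying with the same index, as it
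does for the argument in \cite{knj}.

Second, for the mean objective, \eqref{eq:heavy} is the weakest possible
condition on $\nu_1$. Suppose that $\nu_1$ is not heavy-tailed, let $K=2$,
and let arm~2 be a constant $c>\mu$. Then $\Fbar$ has an exponential upper
bound, so $\varphi(\theta)=\ebb[e^{\theta(X_1-c)}]$ is finite for small
$\theta\ge0$ and has right derivative $\mu-c<0$ at zero. Thus
$\varphi(\theta)<1$ for some $\theta>0$. The algorithm that compares the
averages of $\lfloor T/2\rfloor$ samples from each arm is consistent over
$\M$ by the law of large numbers. By Chernoff's bound, its probability of
error on this instance is at most
$\varphi(\theta)^{\lfloor T/2\rfloor}$.

\end{document}
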